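\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Act}{\mathscr{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hf}{\widehat{f}}

\title{A Short Proof of the Adversarial Regret Bound\\ for Profit Maximization in Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

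\begin{abstract}
In repeated bilateral trade, a broker posts one price to a seller and another to a buyer, keeps the difference if both accept, and learns only whether the trade took place. Br\"ustle, Di~Gregorio, Fusco, and Leonardi recently showed that a polynomial-time broker can achieve regret $O(T^{2/3}\log^{7/3}T)$ against adversarial valuations. Their algorithm approximately solves a minimax game in every round, and they bound the value of this game by an information-theoretic reduction to a stochastic estimation problem.

We give a short, elementary, and self-contained proof of their theorem. Our algorithm is exponential weights with a closed-form profit estimator. It draws a pair of prices from its current weights, redraws the seller price within a small rectangle, and posts the result. The proof also improves the regret to $O(T^{2/3}\log^{5/3}T)$ and the total running time to $O(T^{5/3})$.
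\end{abstract}

\section{Introduction}

In bilateral trade, a seller who owns a good meets a buyer who wants it, and each knows only their own valuation~\cite{MS83}. A broker can mediate by making a take-it-or-leave-it offer to each side. When both offers are accepted, the broker earns the spread between them. A broker who meets $T$ such pairs in sequence would like to earn almost as much as the best fixed pair of prices, although the only thing it ever observes is whether a trade occurred.

The regret in this problem is $\Omega(T^{2/3})$, because a seller with valuation zero reduces it to pricing for a single buyer~\cite{KL03}. The main theorem of Br\"ustle, Di~Gregorio, Fusco, and Leonardi~\cite[Theorem~4.1]{BDFL26} says that the second price costs only logarithmic factors: a polynomial-time algorithm has regret $O(T^{2/3}\log^{7/3}T)$ on every sequence of valuations fixed in advance.

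Their proof has five layers. An adaptive routine estimates a family of monotone functions from i.i.d.\ samples. A localized sampling lemma uses this routine to estimate profits with queries that are cheap under a reference distribution. A change-of-measure argument turns the sampling lemma into a detection statement. Integrating that statement bounds an information ratio. Finally, an inner multiplicative-weights loop converts the bound into a strategy for one round. In this paper we replace these layers with an explicit estimator and a direct computation of its first two moments.

\subsection{Our Results}

We prove the theorem in the same model, with a smaller logarithmic factor and a faster algorithm (Theorem~\ref{thm:main} and Table~\ref{tab:results}).
\begin{itemize}
\item The algorithm has regret $O(T^{2/3}\log^{5/3}T)$ with one-bit feedback. It performs $O(T^{5/3})$ operations in total, and it never offers the seller more than it asks of the buyer.
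\item The proof consists of a count of rectangles, three short lemmas about a single round, and the usual potential argument for exponential weights. It uses no minimax duality, information theory, or concentration inequality, and it invokes no outside result.
\end{itemize}
The paper~\cite{BDFL26} also determines the rates for independent regular and monotone-hazard-rate valuations. Those are separate results, which we do not revisit.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Reference & Valuations & Regret & Method\\
\midrule
\cite{KL03} & i.i.d. & $\Omega(T^{2/3})$ & lower bound for one-sided pricing\\
\cite{CLM26c} & i.i.d. & $O(T^{2/3}\log^{9/2}T)$ & successive elimination\\
\cite{BDFL26} & adversarial & $O(T^{2/3}\log^{7/3}T)$ & one game per round, time $\widetilde O(T^5)$\\
Theorem~\ref{thm:main} & adversarial & $O(T^{2/3}\log^{5/3}T)$ & exponential weights, time $O(T^{5/3})$\\
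\bottomrule
\end{tabular}
\caption{Bounds for posted prices with one-bit feedback. The time listed for~\cite{BDFL26} is their unoptimized bound $\widetilde O(TK^{12})$ at $K\approx T^{1/3}$.}
\label{tab:results}
\end{table}

\subsection{Challenges}

\paragraph{Sharing observations.}
Restricting each price to $K$ equally spaced values costs $O(T/K)$. The standard importance-weighted estimator on the resulting pairs has second moment of order $K^2$, which leads to regret $\widetilde O(T^{3/4})$. To reach $T^{2/3}$ we need second moment $\widetilde O(K)$, so one observation must serve many pairs.

\paragraph{Paying for exploration.}
The pairs whose observations are widely useful may be unprofitable. For i.i.d.\ valuations, one can use earlier estimates to find useful pairs that are also nearly optimal~\cite{BDFL26,CLM26c}. Against an adversary, earlier estimates say nothing about the next round. We need a way of exploring that earns nearly as much as the learner's current weights for \emph{every} valuation pair.

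\subsection{Related work}

\paragraph{Learning posted prices in bilateral trade.}
For i.i.d.\ valuations, Castiglioni, Lunghi, and Marchesi obtained regret $\widetilde O(T^{3/4})$ through a dyadic decomposition of the trade probability~\cite{CLM26a}. They later improved this to $\widetilde O(T^{7/10})$~\cite{CLM26b} and $\widetilde O(T^{2/3})$~\cite{CLM26c}. To our knowledge, \cite{BDFL26} contains the only previous proof of the last rate in the adversarial setting.

We take two ideas from the localized sampling lemma in that paper~\cite[Lemma~4.8]{BDFL26}. The first is to telescope along a binary tree of seller prices, with one representative seller price per block of buyer prices, so that each increment is monotone in the buyer price. The second is that the mixed differences of profit have total mass at most $3$. In~\cite{BDFL26}, the blocks are defined by a reference distribution of valuations, and the representatives maximize reference profit. Our blocks are defined by the learner's weights, and our representatives are random. This change is what allows a direct analysis.

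\paragraph{Exponential weights and ordered actions.}
Our outer loop is the importance-weighted scheme of Auer et al.~\cite{ACFS02}, with a floor on the weights as in Fixed Share~\cite{HW98}. Dividing an observation by the weight of a neighborhood comes from the literature on feedback graphs~\cite{ACGMMS17}. One-sided neighborhoods, and the harmonic sum that controls their variance, were used for reserve prices by Cesa-Bianchi et al.~\cite{CGGG17}. Two recent papers feed telescoping estimators to exponential weights in one-dimensional problems with richer feedback. Dai, Lin, and Slivkins~\cite{DLS26} use optimistic estimates on a tree of intervals for pricing with menus. Zuo~\cite{Zuo26} uses two queries per round, each distributed according to the learner's weights.

\section{The Learning Model}

Before play, an adversary fixes valuations $(s_t,b_t)\in[0,1]^2$ for $t=1,\dots,T$, where $T\ge2$. For a seller price $p$ and a buyer price $q$, the trade bit and the profit in round $t$ are
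\[
 z_t(p,q)=\ind{s_t\le p}\,\ind{q\le b_t},
 \qquad
 f_t(p,q)=(q-p)\,z_t(p,q).
\]
In round $t$ the learner posts a pair $a_t\in[0,1]^2$, earns $f_t(a_t)$, and observes only $z_t(a_t)$. Its regret is
\[
 R_T=\sup_{a\in[0,1]^2}\ \sum_{t=1}^T\E\bigl[f_t(a)-f_t(a_t)\bigr].
\]
As in~\cite{BDFL26}, running time counts elementary operations on real numbers.

\paragraph{Notation.}
Given an integer $K$, the price grid and the set of \emph{actions} are
\[
 G=\{0,\tfrac1K,\dots,\tfrac{K-1}K\},
 \qquad
 \Act=\{(p,q)\in G^2:p\le q\},
 \qquad n=|\Act|\le K^2.
\]
A \emph{row} is the set of all actions with a given buyer price. A \emph{rectangle} is a set $I\times D\subseteq\Act$ in which $I$ and $D$ are nonempty sets of consecutive grid prices. It is \emph{tall} if $|D|\ge2$. For a probability vector $w$ on $\Act$, we write $w(S)$ for the total weight of the actions in $S$, and $\ip wg=\sum_a w(a)g(a)$. Logarithms are natural unless a base is shown.

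\section{Technical Overview}

This section explains the design of one round, given the learner's weights $w$ and a threshold $\eps\approx1/K$. The proofs are in Section~\ref{sec:adv}.

\paragraph{Redrawing the seller price is cheap.}
Partition $\Act$ into rectangles, called cells, so that each tall cell has weight at most $\eps$. Draw an action from $w$, and replace its seller price by that of an independent draw from the same cell. This preserves both marginals within every cell, so it changes the expected profit only through the mixed differences of $f_t$. These have bounded total mass, and the change is $O(\eps)$ for every valuation pair.

\paragraph{Monotone increments can be shared.}
We use $L\approx\log K$ such partitions, each with $O(K+1/\eps)$ cells. The first consists of the rows, and in the last each cell has a single seller price. Redrawing at successive levels writes the trade bit of an action as a telescoping sum of $L$ increments. Where two cells of consecutive levels overlap, the increment is $\ind{q\le b_t}$ times a constant. The learner does not know this constant, but it knows whether the constant is nonnegative or nonpositive. It can therefore \emph{overestimate} the increment by averaging over the actions on the appropriate side of $q$.

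\paragraph{The overestimate is rarely strict.}
At each level, this average is exact outside the single tall cell, if there is one, that surrounds the point $(s_t,b_t)$. The bias under $w$ is thus at most $L\eps$. The second moment is proportional to the number of cells, up to logarithmic factors. Exponential weights then has regret
\[
 \widetilde O\Bigl(T/K+\eps T+\sqrt{T(K+1/\eps)}\Bigr),
\]
which is $\widetilde O(T^{2/3})$ for $K\approx1/\eps\approx T^{1/3}$.

\section{\texorpdfstring{$O(T^{2/3}\log^{5/3}T)$}{Near-Optimal} Regret for Adversarial Valuations}
\label{sec:adv}

\begin{theorem}[Regret bound]\label{thm:main}
For every sequence of valuations fixed in advance, Algorithm~\ref{alg:main} satisfies
\[
 R_T=O\bigl(T^{2/3}\log^{5/3}T\bigr).
\]
It uses one-bit feedback, posts only pairs with $p\le q$, and performs $O(T^{5/3})$ operations in total.
\end{theorem}

We define the algorithm in Section~\ref{sec:alg}, analyze one round in Section~\ref{sec:round}, and sum over the rounds in Section~\ref{sec:sum}. Throughout, $K$ is the smallest of the numbers $1,2,4,\dots$ that is at least $T^{1/3}/\log^{5/3}T$, and
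\begin{equation}\label{eq:params}
 L=1+\log_2K,\qquad \eps=\frac1{KL},\qquad
 \eta=\frac1{4\sqrt{TKL^3}},\qquad \Lambda=1+\log(4nT).
\end{equation}

\subsection{The algorithm}\label{sec:alg}

Let $w$ be a probability vector on $\Act$ with positive entries. The following objects are rebuilt from $w$ in every round.

\paragraph{Pieces and cells.}
For $j=1,\dots,L$, split $G$ into $2^{j-1}$ equal sets of consecutive prices, the \emph{level-$j$ intervals}. The level-$L$ intervals are singletons. At each level we build a partition $\cH_j$ of $\Act$ into \emph{pieces} and a coarser partition $\cC_j$ into \emph{cells}. Let $\cH_1$ consist of the $K$ rows, and alternate two steps.
\begin{itemize}
\item \emph{Merge.} Start from $\cH_j$. While there are two vertically adjacent members $I\times D$ and $I\times D'$, with the same $I$ and total weight at most $\eps$, replace them by their union. The result is $\cC_j$.
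\item \emph{Cut.} If $j<L$, let $\cH_{j+1}$ consist of the nonempty sets $C\cap(I\times G)$, where $C\in\cC_j$ and $I$ is a level-$(j+1)$ interval.
\end{itemize}

\begin{lemma}[Partitions]\label{lem:partition}
The following hold at every level $j$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item Each piece and each cell is a rectangle whose seller prices lie in one level-$j$ interval. If it is tall, its weight is at most $\eps$.
\item Each piece of $\cH_j$ lies in a cell of $\cC_j$ with the same seller prices. If $j\ge2$, it also lies in a cell of $\cC_{j-1}$.
\item $|\cH_j|\le 6KL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds for the rows and is preserved by both steps, and (ii) is immediate from the construction.

For (iii), fix a level-$j$ interval $I$ and consider the cells of $\cC_j$ inside $I\times G$. Each row meets at most one of them, since no row has yet been cut inside $I$. Hence at most $|I|-1$ of them meet a row with $q<\max I$. The others have the form $I\times D$ and are stacked one above another. Any two neighbors in this stack have total weight greater than $\eps$, since they were not merged. Pairing them off shows that the stack has at most $1+2w(I\times G)/\eps$ cells. Summing over $I$ gives $|\cC_j|\le K+2/\eps\le3KL$. Cutting at most doubles this number, and $|\cH_1|=K$.
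\end{proof}

\paragraph{Representatives.}
Independently for each level $j$ and each cell $C\in\cC_j$, draw an action from $w$ conditioned on $C$. Its seller price is the \emph{representative} of $C$, and we denote it by $r_j(a)$ for every $a\in C$. Also put $r_0(a)=-1$. For $a=(p,q)$, let
\[
 \pi_j(a)=(r_j(a),q),\qquad j=0,\dots,L.
\]
For $j\ge1$, the pair $\pi_j(a)$ lies in the same level-$j$ cell as $a$, so it is an action. Moreover, $\pi_L(a)=a$. The pair $\pi_0(a)$ is never posted, and its trade bit is always zero.

\paragraph{Windows.}
By Lemma~\ref{lem:partition}(ii), both $r_j$ and $r_{j-1}$ are constant on each piece $H\in\cH_j$. The \emph{window} of $a=(p,q)\in H$ is
\begin{equation}\label{eq:window}
 N_j(a)=
 \begin{cases}
  \{(p',q')\in H:q'\le q\}&\text{if }r_j(a)\ge r_{j-1}(a),\\
  \{(p',q')\in H:q'\ge q\}&\text{otherwise.}
 \end{cases}
\end{equation}
See Figure~\ref{fig:window}. Given a sampled action $A$, define the importance weights
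\begin{equation}\label{eq:k}
 k_j(a)=\frac{\ind{A\in N_j(a)}}{w(N_j(a))}\quad(1\le j\le L),
 \qquad k_{L+1}(a)=0.
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\small,scale=1.1]
 \fill[black!14] (2,0) rectangle (4,1.2);
 \draw (0,0) rectangle (4,2.2);
 \draw[very thick] (2,0) rectangle (4,2.2);
 \draw[dashed] (0.8,2.2) -- (0.8,0) node[below] {$r_{j-1}(a)$};
 \draw[dashed] (2.7,2.2) -- (2.7,0) node[below] {$r_j(a)$};
 \fill (3.4,1.2) circle (1.6pt) node[above] {$a$};
 \node at (3.35,0.55) {$N_j(a)$};
 \node[above] at (3,2.2) {$H$};
 \begin{scope}[xshift=5.5cm]
 \fill[black!14] (0,1.2) rectangle (2,2.2);
 \draw (0,0) rectangle (4,2.2);
 \draw[very thick] (0,0) rectangle (2,2.2);
 \draw[dashed] (3.2,2.2) -- (3.2,0) node[below] {$r_{j-1}(a)$};
 \draw[dashed] (1.3,2.2) -- (1.3,0) node[below] {$r_j(a)$};
 \fill (0.6,1.2) circle (1.6pt) node[below] {$a$};
 \node at (0.65,1.7) {$N_j(a)$};
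 \node[above] at (1,2.2) {$H$};
 \end{scope}
\end{tikzpicture}
\caption{A piece $H\in\cH_j$ inside its cell of $\cC_{j-1}$, with seller prices on the horizontal axis. The window extends downward from $a$ when the representative increases (left), and upward when it decreases (right).}
\label{fig:window}
\end{figure}

\begin{algorithm}[H]
\caption{Exponential weights with a redrawn seller price}\label{alg:main}
\begin{algorithmic}[1]
\State Let $w_1$ be uniform on $\Act$
\For{$t=1,\dots,T$}
 \State Build the partitions for $w=w_t$ and draw fresh representatives
 \State Draw $A\sim w_t$ and a uniform $J\in\{1,\dots,L\}$, independently of each other and of the representatives
 \State Post $a_t=\pi_J(A)$ and observe $Z=z_t(a_t)$
 \State For each $a=(p,q)\in\Act$, set $\hf_t(a)=L\,(q-p)\,\bigl(1-k_{J+Z}(a)\bigr)$
 \State Let $w_{t+1}(a)$ be proportional to $w_t(a)\,e^{\eta\hf_t(a)}+\frac1{nT}$ \label{line:update}
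\EndFor
\end{algorithmic}
\end{algorithm}

The trade bit enters only through the index $J+Z$. A rejection penalizes the actions whose level-$J$ window contains $A$, and a trade penalizes those whose level-$(J+1)$ window contains $A$.

\subsection{Analysis of one round}\label{sec:round}

Fix the weights $w$ and the valuations $(s,b)$ of a round, and drop the index $t$. We first bound the cost of posting $\pi_J(A)$ in place of $A$.

\begin{lemma}[Cost of redrawing]\label{lem:cost}
$\E\bigl[f(\pi_J(A))\bigr]\ge\ip wf-\frac32\eps$.
\end{lemma}

\begin{proof}
The \emph{mixed difference} of $f$ at two points $(p,q),(p',q')\in G^2$ is
\begin{equation}\label{eq:mixed}
 f(p,q)-f(p',q)+f(p',q')-f(p,q').
\end{equation}
For $S\subseteq G^2$, let $V(S)$ be the sum of the absolute values of~\eqref{eq:mixed} over the grid squares of side $1/K$ with all four corners in $S$. For a product $u(p)v(q)$, the corresponding sum over $G^2$ is the total variation of $u$ times that of $v$. Now
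\[
 f(p,q)=\ind{s\le p}\cdot\bigl(q\,\ind{q\le b}\bigr)-\bigl(p\,\ind{s\le p}\bigr)\cdot\ind{q\le b},
\]
and the four factors have total variation at most $1,2,1,1$. Therefore $V(G^2)\le3$.

Fix a level $j$ and a cell $C\in\cC_j$, and let $(p',q')$ be the action drawn to define the representative of $C$. Conditionally on $A\in C$, the actions $A=(p,q)$ and $(p',q')$ are i.i.d. By symmetry, the conditional mean of $f(A)-f(\pi_j(A))=f(p,q)-f(p',q)$ is half that of~\eqref{eq:mixed}. Expression~\eqref{eq:mixed} telescopes over the grid squares between the two points, so it is at most $V(C)$. Finally, either $C$ is tall and $w(C)\le\eps$, or $V(C)=0$. Hence
\[
 \E\bigl[f(A)-f(\pi_j(A))\bigr]\le\frac12\sum_{C\in\cC_j}w(C)V(C)\le\frac\eps2\,V(G^2)\le\frac32\eps .
\]
Averaging over $j$ proves the lemma.
\end{proof}

The next two lemmas hold for every value of the representatives. We regard these as fixed and take expectations over $A$ and $J$ only.

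\begin{lemma}[Optimism and bias]\label{lem:bias}
For every $a\in\Act$, we have $\E[\hf(a)]\ge f(a)$. Moreover,
\[
 \E\ip w{\hf}\le\ip wf+(L-1)\eps.
\]
\end{lemma}

\begin{proof}
For $a=(p,q)$, define the increments
\[
 g_j(a)=z(\pi_j(a))-z(\pi_{j-1}(a))=\sigma_j(a)\,\ind{q\le b},
 \qquad
 \sigma_j(a)=\ind{s\le r_j(a)}-\ind{s\le r_{j-1}(a)} .
\]
They satisfy $\sum_{j=1}^Lg_j(a)=z(a)$.

\medskip\noindent\textbf{Step 1: Compute the mean.}
Write $Z_j=z(\pi_j(A))$. When $J=j$,
\[
 1-k_{J+Z}(a)=\bigl(1-k_j(a)\bigr)+Z_j\bigl(k_j(a)-k_{j+1}(a)\bigr),
\]
and the first term has mean zero by~\eqref{eq:k}. Average over $J$ and sum by parts, using $Z_0=0$ and $k_{L+1}=0$:
\[
 \E[\hf(a)]=(q-p)\sum_{j=1}^L\E\bigl[(Z_j-Z_{j-1})\,k_j(a)\bigr]
 =(q-p)\sum_{j=1}^L\E\bigl[g_j(A)\mid A\in N_j(a)\bigr].
\]
Subtracting $f(a)=(q-p)\sum_jg_j(a)$ gives
\begin{equation}\label{eq:bias}
 \E[\hf(a)]-f(a)=(q-p)\sum_{j=1}^Le_j(a),
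 \qquad
 e_j(a)=\E\bigl[g_j(A)\mid A\in N_j(a)\bigr]-g_j(a).
\end{equation}

\medskip\noindent\textbf{Step 2: The errors are nonnegative.}
The factor $\sigma_j$ is constant on each piece $H\in\cH_j$. If $r_j\ge r_{j-1}$ on $H$, then $g_j$ takes values in $\{0,1\}$ there and is nonincreasing in $q$. Otherwise it takes values in $\{-1,0\}$ and is nondecreasing in $q$. In both cases, \eqref{eq:window} gives $g_j(a)\le g_j(a')\le g_j(a)+1$ for all $a'\in N_j(a)$. Thus $0\le e_j(a)\le1$, and the first claim follows from~\eqref{eq:bias}.

\medskip\noindent\textbf{Step 3: Each level errs on at most one cell.}
The error $e_j$ vanishes on every piece on which $g_j$ is constant. In particular $e_1=0$, because the pieces of $\cH_1$ are rows. Let $j\ge2$, suppose that $g_j$ is not constant on $H\in\cH_j$, and let $C\in\cC_{j-1}$ contain $H$. Then $\sigma_j\ne0$ on $H$, so $s$ lies between $r_{j-1}$ and $r_j$. Both of these are seller prices of $C$, by Lemma~\ref{lem:partition}(ii). Also, $H$ has two buyer prices $q\le b<q'$. Hence $C$ is tall and its convex hull contains $(s,b)$.

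Disjoint grid rectangles have disjoint convex hulls, so at most one cell of $\cC_{j-1}$ has this property. Being tall, that cell has weight at most $\eps$. It follows that $\ip w{e_j}\le\eps$ for $j=2,\dots,L$. Since $0\le q-p\le1$, the second claim follows from~\eqref{eq:bias}.
\end{proof}

\begin{lemma}[Second moment]\label{lem:variance}
If $w(a)\ge1/(4nT)$ for all $a\in\Act$, then $\E\ip w{\hf^{\,2}}\le13KL^3\Lambda$.
\end{lemma}

\begin{proof}
Fix a piece $H\in\cH_j$. List its actions as $x_1,\dots,x_m$, by increasing buyer price in the first case of~\eqref{eq:window} and by decreasing buyer price in the second. Then $N_j(x_i)\supseteq\{x_1,\dots,x_i\}$. Put $S_i=w(x_1)+\dots+w(x_i)$. Since $1-1/y\le\log y$ for $y>0$,
\[
 \sum_{i=1}^m\frac{w(x_i)}{w(N_j(x_i))}
 \le1+\sum_{i=2}^m\Bigl(1-\frac{S_{i-1}}{S_i}\Bigr)
 \le1+\log\frac{S_m}{S_1}\le\Lambda .
\]
We have $\E[k_j(a)^2]=1/w(N_j(a))$, and there are at most $6KL$ pieces by Lemma~\ref{lem:partition}(iii). Hence $\E\ip w{k_j^2}\le6KL\Lambda$ for $j\le L$, and this is trivially true for $j=L+1$. Since $k_{J+Z}\ge0$, we also have $\hf^{\,2}\le L^2(1+k_J^2+k_{J+1}^2)$. As $J$ is independent of $A$, we conclude that $\E\ip w{\hf^{\,2}}\le L^2(1+12KL\Lambda)\le13KL^3\Lambda$.
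\end{proof}

\subsection{Proving the regret bound}\label{sec:sum}

We combine these lemmas with two standard facts, on exponential weights and on discretization. Both are proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The estimates satisfy $\eta\hf_t\le\eta L\le1$. By Lemma~\ref{lem:ew}, all weights therefore stay at least $1/(4nT)$, and for every $a\in\Act$,
\begin{equation}\label{eq:ew}
 \sum_{t=1}^T\bigl(\hf_t(a)-\ip{w_t}{\hf_t}\bigr)\le\frac\Lambda\eta+\eta\sum_{t=1}^T\ip{w_t}{\hf_t^{\,2}} .
\end{equation}
Apply Lemmas~\ref{lem:cost} and~\ref{lem:bias} conditionally on the first $t-1$ rounds. Since $(L+\frac12)\eps\le2/K$, they give
\[
 \E\bigl[f_t(a)-f_t(a_t)\bigr]\le\E\bigl[\hf_t(a)-\ip{w_t}{\hf_t}\bigr]+\frac2K .
\]
Sum over $t$, and use~\eqref{eq:ew} and Lemma~\ref{lem:variance}. Allowing comparators outside $\Act$ adds at most $2T/K$, by Lemma~\ref{lem:grid}. With the value of $\eta$ in~\eqref{eq:params}, we obtain
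\[
 R_T\le\frac{4T}K+\frac\Lambda\eta+13\eta TKL^3\Lambda
 \le\frac{4T}K+8\Lambda\sqrt{TKL^3}.
\]
Here $L,\Lambda=O(\log T)$ and $K=\Theta(T^{1/3}/\log^{5/3}T)$, so both terms are $O(T^{2/3}\log^{5/3}T)$.

Every posted pair belongs to $\Act$, and so has $p\le q$. As for the running time, each level can be processed in $O(K^2)$ operations. Indeed, one upward sweep over each level-$j$ interval performs the merges, and prefix sums within the cells and pieces give the representatives and the window weights. The update also takes $O(K^2)$ operations. The total is $O(TK^2L)=O(T^{5/3})$.
\end{proof}

\begin{remark}
The proof only needs $(s_t,b_t)$ to be determined before the random draws of round $t$. The same bound on $R_T$, with the supremum outside the expectation, thus holds when the valuations are random and depend on earlier rounds. In particular, it holds for i.i.d.\ pairs with arbitrary correlation between seller and buyer.
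\end{remark}

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\appendix
\section{Appendix}\label{app}

\subsection{The Exponential-Weights Inequality}

\begin{lemma}\label{lem:ew}
Let $w_1$ be uniform, and update the weights as in line~\ref{line:update} of Algorithm~\ref{alg:main}, using any functions with $\eta\hf_t\le1$. Then, for every $a\in\Act$, we have $w_t(a)\ge1/(4nT)$ in all rounds, and
\[
 \sum_{t=1}^T\bigl(\hf_t(a)-\ip{w_t}{\hf_t}\bigr)\le\frac{1+\log n}\eta+\eta\sum_{t=1}^T\ip{w_t}{\hf_t^{\,2}} .
\]
\end{lemma}

\begin{proof}
The normalizing constant of the update is $W_t=\ip{w_t}{e^{\eta\hf_t}}+1/T\le e+1<4$, which gives the lower bound on the weights. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
 \log W_t\le W_t-1\le\eta\ip{w_t}{\hf_t}+\eta^2\ip{w_t}{\hf_t^{\,2}}+\frac1T .
\]
The update also gives $\eta\hf_t(a)\le\log W_t+\log\bigl(w_{t+1}(a)/w_t(a)\bigr)$. Sum over $t$, use $w_{T+1}(a)/w_1(a)\le n$, and divide by $\eta$.
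\end{proof}

\subsection{The Discretization Lemma}

\begin{lemma}\label{lem:grid}
For every $(p,q)\in[0,1]^2$ there is an $a\in\Act$ such that $f_t(a)\ge f_t(p,q)-2/K$ for all valuations $(s_t,b_t)$.
\end{lemma}

\begin{proof}
If $q-p\le2/K$, take $a=(0,0)$. Otherwise, obtain $a$ by rounding $p$ up and $q$ down to $G$. Each price moves by at most $1/K$, so the spread of $a$ is at least $q-p-2/K>0$, and $a\in\Act$. Since $z_t(a)\ge z_t(p,q)$, we get $f_t(a)\ge(q-p-2/K)\,z_t(p,q)\ge f_t(p,q)-2/K$.
\end{proof}

\end{document}
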